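# Learning to Control Any Predictive Linear-Gaussian System

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much it costs to learn to control an unknown linear-Gaussian system from repeated episodes, when the cost is quadratic in the actions and observations. We present Echo, a polynomial-time algorithm that works only with predictions of observations. After a warm-up whose size does not depend on the number $K$ of episodes, its regret has leading term $\widetilde O(p\sqrt K)$ times the optimal cost. Here $p$ is the number of signals that the cost penalizes at each step. The bound contains no state dimension, stability margin, observability or controllability constant, or parameter norm, and the horizon enters this factor only through logarithms. We show that the rate is optimal up to logarithms for every horizon and every number of actions and observations. Finally, we show that a terminal cost makes the optimal rate linear in the horizon.

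## 1. Introduction

Predictive representations describe a dynamical system by what it will be observed to do, with the aim of making it easier to learn and control. Rudary and Singh (2006) developed this idea for linear dynamical systems (LDSs). They showed that their controlled predictive linear-Gaussian model (cPLG) subsumes the LDS. They also showed that its finite-horizon control problem, the PLQG, reproduces linear-quadratic Gaussian (LQG) control, and that its parameters can be estimated consistently from repeated trajectories. They did not determine how much cost a learner must pay before it controls the system well.

That question has since been studied mainly through latent state. Regret grows as the square root of time for fully observed systems (Mania et al., 2019; Simchowitz & Foster, 2020). Guarantees under partial observation assume stability or a known stabilizing controller (Lale et al., 2020; Simchowitz et al., 2020), observability (Uehara et al., 2022; Tian et al., 2026), or a fixed compact family of systems (Liu, 2026). Their constants depend on the system or the family. Lower bounds show that this dependence can be severe (Ziemann & Sandberg, 2022; Lee et al., 2026). Without resets, both the start-up cost and the coefficient of the square root can be exponential in the state dimension (Chen & Hazan, 2021; Tsiamis et al., 2022).

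Here we show that in the episodic problem, the optimal cost is the only system constant needed. We determine the minimax regret, as a multiple of that cost, up to logarithmic factors. For a cPLG with $l$-dimensional actions it is $\widetilde\Theta(l\sqrt K)$, whatever the dimension, horizon, or instability of the system. This is also the rate for minimizing a static quadratic function of $l$ variables from noisy evaluations (Shamir, 2013).

## 2. The Episodic PLQG Problem

An episode has $H\ge2$ steps. At step $t$ the learner takes an action $u_t\in\mathbb R^l$ and then observes $y_t\in\mathbb R^m$, where

$$y_t=\sum_{j=1}^{t-1}L_ju_{t-j}+y_t^0. \tag{1}$$

The matrix $L_j$ is the effect of an action on the observation $j$ steps later. The vector $(y^0_1,\dots,y^0_H)$ is what would be observed under zero actions. It is Gaussian, with arbitrary mean and arbitrary nonsingular covariance, and is drawn afresh in each episode. The matrices $L_j$, the mean and the covariance are all unknown.

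Every cPLG or LDS with nonsingular prediction variances has this form. Conversely, an LDS whose state is a shift register realizes any instance of (1). Rudary and Singh (2006) take $m=1$, and Rudary and Singh (2008) allow vector observations.

**Quadratic Cost Function** Step $t$ costs $\|z_t\|^2$, where

$$z_t=\Phi_uu_t+\Phi_yy_t\in\mathbb R^p.$$

The weights are known and $\Phi_u$ has full column rank. We may assume $l\le p\le l+m$. Up to a constant, the conditional expectation of this cost is a PLQG cost in the action and the predicted next observation. Let $J(\pi)$ be the expected total cost of a policy $\pi$. Let $J^*$ be its minimum over all history-dependent policies. A learner that uses $\pi_1,\dots,\pi_K$ in $K$ complete episodes has

$$\mathrm{Regret}=\sum_{k=1}^K\big(J(\pi_k)-J^*\big).$$

**Warm-up Trials** Some protection is needed on first contact with the system. Take cost $\sum_t(u_t^2+y_t^2)$, independent standard normal $e_t$, and

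$$y_1=e_1,\qquad y_2=Gu_1+e_2,\qquad y_3=G(u_2\pm y_1)+e_3.$$

Then $J^*\le4$. But averaged over the unknown sign, the first episode of any learner costs at least $G^2$.

We therefore give the learner a positive number $b\ge J^*$ and let it begin with *trials*. A trial is an episode that is halted after the first step at which its accumulated cost exceeds a limit. The learner sees the observation of that step, and may also stop earlier. A *warm-up of size $B$* consists of at most $B$ trials, each with limit at most $Bb$. Trials do not count toward regret.

Write $d=1+H(l+m)$ and $\iota=\log(d/\delta)$, where $\delta\in(0,1)$. Throughout, $C$ and $c$ are positive absolute constants, $A'$ is the transpose of $A$, and $\|A\|$ is its operator norm. Our main result is the following.

**Theorem 1.** *Given $H,K,\delta,b$ and the cost weights, the Echo algorithm uses a warm-up of size $Cd^3\iota$. On every system (1) with $J^*\le b$, with probability at least $1-\delta$,*

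$$\mathrm{Regret}\le C\min\{p\log^2(Hp),\,Hl\}\,\sqrt{K\log(2/\delta)}\;J^*+\mathrm{poly}(d,\iota)\,b.$$

*If the cost weights vary with $t$, the bound holds with the minimum replaced by $Hl$. The running time is polynomial in $d,\iota$ and $K$.*

The polynomial is the same for all systems. Running time is measured in real arithmetic, with standard matrix and polynomial factorizations as primitives. The proof is in Appendix A.5.

## 3. Optimal Control with an Approximate Model

Two systems can behave almost identically under good policies and very differently under zero actions. We therefore measure the error of a model relative to the cost of the trajectory on which it is used.

**Models** Write a trajectory as $\tau=(\tau_0,u_1,y_1,\dots,u_H,y_H)\in\mathbb R^d$. Actual trajectories have $\tau_0=1$, but we allow any value so that all maps are linear. A *model* is a map from $\tau$ to standardized prediction errors

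$$\hat e_0=\tau_0,\qquad \hat e_t=\sigma_t^{-1}(y_t-\hat y_t).$$

Here $\hat y_t$ is linear in $\tau_0$ and the steps before $t$, and $\sigma_t$ is lower triangular with positive diagonal. The model asserts that for $t\ge1$, $\hat e_t$ is standard normal given the past and $u_t$. The true system is one such model, and we call its errors $e$.

Let $z=(z_1,\dots,z_H)\in\mathbb R^q$, where $q=Hp$. For a matrix whose blocks are indexed by time, $[\,\cdot\,]_+$ keeps the blocks whose row time exceeds their column time and sets the rest to zero. Call $Q$ *causal* if $Q=[Q]_+$. The next lemma is the classical solution of the LQG problem, in the form we need.

**Lemma 2.** *From any model one can compute matrices $T=(T_0,\dots,T_H)$ and $N=(N_1,\dots,N_H)$, and variables $v_t\in\mathbb R^l$, such that on every trajectory*

$$z=T\hat e+Nv,\qquad N'N=I,\qquad [N'T]_+=0. \tag{2}$$

*Each $v_t$ is an invertible linear function of $u_t$ plus a linear function of the past. Under the model, every policy has expected cost $\|T\|_F^2+\mathrm E\|v\|^2$.*

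*Proof.* Solving the model equations for $y$ gives $z=T^0\hat e+N^0u$. The matrix $N^0$ is block lower triangular with diagonal blocks $\Phi_u$, so it is injective. Gram–Schmidt from the last column gives $N^0=NR$, with $R$ invertible and lower triangular. Put

$$P_s=\sum_{t>s}N_tN_t',\qquad T_s=(I-P_s)T^0_s,\qquad v=Ru+[N'T^0]_+\hat e.$$

This gives (2). The cross terms in $\|z\|^2$ pair $v_t$ with $\hat e_s$ for $s\ge t$, so they have mean zero. □

Thus $v=0$ is the model's optimal policy, with predicted cost $\hat J=\|T\|_F^2$. The learner can choose $v_t$ in place of $u_t$. The true errors $e$ and the choices $v$ determine the trajectory step by step, so

$$\hat e=Fe+\Delta v,\qquad z=TFe+(I+Y)Nv,\qquad Y=T\Delta N'. \tag{3}$$

Here $F$ is lower triangular with positive diagonal and $\Delta$ is causal. Both are unknown, and neither depends on the policy. This is a finite-horizon form of the parameterizations of Youla et al. (1976) and Hansen et al. (1989).

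**Definition 1.** *Let $|\tau|_b=\|e\|+\|z\|/\sqrt b$. A model is $(\varepsilon,b)$-accurate if $\|\hat e-e\|\le\varepsilon|\tau|_b$ for all $\tau\in\mathbb R^d$.*

**Lemma 3.** *Suppose a model is $(\varepsilon,b)$-accurate, with $\varepsilon\le1/100$ and $b\ge J^*$.*

*(a) We have $J^*/2\le\hat J\le2J^*$, $\|F-I\|\le6\varepsilon$, $\|\Delta\|\le2\varepsilon/\sqrt b$, and*
$$|\tau|_b/6\le\|e\|+\|v\|/\sqrt b\le4|\tau|_b.$$

*(b) Suppose also that $b=J^*$ and that costs are scaled so that $\hat J=1$. Let $\Gamma=[N'TF+N'Y'T]_+$. Then $\|\Gamma\|_F\le9\varepsilon$. For causal $Q$ with $\|Q\|_F\le1$, the policy $v=-Q\hat e$ has expected cost at most*
$$J^*+C\|Q-\Gamma\|_F^2+C\varepsilon^4.$$

The proof is in Appendix A.1. By part (b), a learner that has a rough model needs only to estimate $\Gamma$.

## 4. Learning the Optimal Controller

The matrix $F$ can be estimated while following the model's policy. Estimating $Y$ requires costly departures from that policy. Probing all $Hl$ directions equally gives regret of order $Hl\sqrt K J^*$. To do better, we use the fact that delaying the actions delays their effects.

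Let $S$ be the one-step delay on $\mathbb R^q$, so that $S(z_1,\dots,z_H)=(0,z_1,\dots,z_{H-1})$. Let $\mathcal B_s$ be the range of $P_s$, and let $P_s^\perp=I-P_s$. From now on $s$ ranges over $0,\dots,H-1$.

By (3), $(I+Y)\mathcal B_s$ consists of the vectors $z$ of trajectories with $e=0$ and $u_1=\dots=u_s=0$. These trajectories satisfy (1) with $y^0=0$, and delaying one gives another. Therefore

$$(I+Y)\mathcal B_s\ \text{ is invariant under }S. \tag{4}$$

This is our only use of time invariance.

### 4.1. The Echo Algorithm

**Fitting a Model** The routine $\mathrm{Fit}(t,r,a)$ builds a model of the first $t$ steps. It uses the variables $v_1,\dots,v_{t-1}$ of an existing model. Let $x=(\tau_0,y_1,\dots,y_t)$.

1. Make $r$ runs with $v=0$. Let $\tilde F$ be the lower triangular Cholesky factor of the sample average of $xx'$.
2. For each coordinate of $(v_1,\dots,v_{t-1})$, make two runs with that coordinate equal to $\pm a$ and the others zero. Let $\tilde\Delta$ have the vectors $(x^+-x^-)/2a$ as its columns.
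3. Return the model with errors $\tilde F^{-1}x-[\tilde F^{-1}\tilde\Delta]_+v$.

**Warm-up** For $t=1,\dots,H$, call $\mathrm{Fit}(t,r,\sqrt{rb})$ on the preceding model, with $r=\lceil Cd^2\iota\rceil$. The runs are trials with limit $Crb$. Building a model one step at a time is a familiar way to explore (e.g., Du et al., 2019).

Let $\hat J_0$ be the predicted cost of the last model. If $\hat J_0=0$, or if $K$ is below a fixed polynomial in $d$ and $\iota$, follow this model's policy in every episode.

**Refitting** Otherwise call Fit again, now in complete episodes, with $t=H$, $r=\lceil\sqrt K\rceil$ and $a^2=\hat J_0\sqrt K/(Hl)$. All notation below refers to the resulting model, with costs scaled so that $\hat J=1$. Follow its policy for $\lceil Cd^2\iota\sqrt K\rceil$ episodes. Let $\hat F$ be the Cholesky factor of the sample average of $\hat e\hat e'$.

**Echo Probes** Set $a^2=\log^2q\,\sqrt{K\log(2/\delta)}$. To *probe* a vector $x\in\mathcal B_0$, run two episodes with $v=\pm aN'x$ and record

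$$\frac{z^+-z^-}{2a}-x=Yx+\frac{\xi}{a},\qquad \xi=\tfrac12TF(e^+-e^-). \tag{5}$$

First probe the columns of $N/\sqrt{Hl}$. Collect the records as the columns of $O$, and put $\tilde Y=\sqrt{Hl}\,ON'$.

The remaining probes imitate the responses $T_s$. Split a matrix $M$ with $q$ rows into blocks $M(1),\dots,M(H)$ of $p$ rows, and define its power spectrum by

$$\varphi_M(\alpha)=\Big\|\sum_tM(t)e^{-it\alpha}\Big\|_F^2.$$

By the Fejér–Riesz theorem, a positive cosine polynomial of degree less than $H$ equals $|w(e^{i\alpha})|^2$ for a real polynomial $w$ of degree less than $H$ with no zeros in the closed unit disc. Let $w_s$ be this factor of $\varphi_{T_s}+1/H$. Writing $\|w\|$ for the Euclidean norm of the coefficients, we have $\sum_s\|w_s\|^2\le2$. Define the positive semidefinite matrices

$$D_s=P_s-P_sSP_sS'P_s,\qquad U_s=P_s\,w_s(S)\,D_s\,w_s(S)'\,P_s. \tag{6}$$

Probe the columns of each $U_s^{1/2}$, and collect the records in $O_s$.

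Feeding closed-loop responses back into a system is the idea of iterative feedback tuning (Hjalmarsson et al., 1998). Wagenmaker et al. (2021) also design experiments for a control objective. The matrix $D_s$ is a displacement in the sense of Kailath et al. (1979).

**Correcting the Policy** Let $\mathcal C_s(X)=P_s^\perp(XS-SX)P_s$, and let $\Lambda=q^{C_0}$ for a large absolute constant $C_0$. Let $\hat Y$ be the $q\times q$ matrix $X$ that minimizes

$$\sum_s\|P_s^\perp(XU_s^{1/2}-O_s)\|_F^2+q^{-2}\|X-\tilde Y\|_F^2+\Lambda\sum_s\|\mathcal C_s(X)-P_s^\perp SP_s\|_F^2. \tag{7}$$

The last term enforces (4) to first order. Let $Q$ be the projection of $[N'T\hat F+N'\hat Y'T]_+$ onto the Frobenius unit ball. Use $v=-Q\hat e$ in all remaining episodes.

If the weights vary with time, or if $Hl<p\log^2q$, omit the probes (6). Instead take $\hat Y=\tilde Y$ and $a^2=Hl\sqrt{K\log(2/\delta)}$.

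### 4.2. Regret of the Echo Algorithm

The quadratic part of (7) is the positive definite form

$$\mathcal I(X)=\sum_s\|P_s^\perp XU_s^{1/2}\|_F^2+q^{-2}\|X\|_F^2+\Lambda\sum_s\|\mathcal C_s(X)\|_F^2.$$

Theorem 1 rests on three properties of the probes. They are cheap, they measure the part of $Y$ that matters for control, and noise in any one direction has little influence on the estimate.

**Theorem 4.** *There are absolute constants $C_0,C_1$ for which the following holds. Suppose that $\|P_s-P_s^*\|\le q^{-C_1}$ for all $s$, where $P_0^*\succeq\dots\succeq P_{H-1}^*$ are orthogonal projections onto $S$-invariant subspaces. Then:*

*(a) $\sum_s\operatorname{tr}U_s\le3p$.*

*(b) $\sum_s\|P_sX'T_s\|_F^2\le C\,\mathcal I(X)$ for every $X$.*

*(c) If $X_1,\dots,X_{q^2}$ is an orthonormal basis for $\mathcal I$ and $\eta\in\mathbb R^q$ is a unit vector, then*
$$\sum_j\sum_s\|\eta'P_s^\perp X_jU_s^{1/2}\|^2\le Cp\log^4q.$$

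The proof is in Appendices A.3 and A.4. Part (c) explains why the number of parameters does not appear in the leading term of Theorem 1. The noise $\xi$ in (5) is itself a closed-loop response, so its variance summed over *all* directions is at most of order $J^*$. Part (c) then bounds the total estimation error, even though $Y$ has $q^2$ entries.

### 4.3. Lower Bounds

Both rates in Theorem 1 are optimal, the first up to logarithms.

**Theorem 5.** *Let $l,m,B\ge1$, $H\ge2$ and $K\ge\max\{Hl,\,400HB^2\}^2$. Take $b=4$ and cost $\sum_t(\|u_t\|^2+\|y_t\|^2)$. For every learner with a warm-up of size $B$, there is a system (1) with $J^*\le4$ on which, with probability at least $1/3$,*

$$\mathrm{Regret}\ge c\min\{l+m,\,Hl\}\sqrt K\,J^*.$$

*For $m=1$ and cost $\sum_t\|u_t\|^2+y_H^2$, the same statement holds with $Hl$ in place of the minimum.*

The proof, in Appendix A.6, embeds static problems like those of Shamir (2013) in time-invariant systems and applies Assouad's method.

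## 5. Conclusion

We have shown that every linear-Gaussian system (1) can be learned and controlled at a price proportional to its optimal cost. With time-invariant weights, the leading factor is set by the number of penalized signals. With a terminal cost, it is set by the total number of action coordinates in an episode. A polynomial-time algorithm attains both rates without estimating a latent state.

Several limitations remain. First, the warm-up and the additive term are polynomial in $H$, and we have not optimized their degrees. Second, the rate is optimal in the worst case. On small, rapidly mixing systems, bounds that use those properties can be better. Third, our costs are functions of observed signals, so we do not cover PLQG costs on predictions further ahead. Finally, we have not analyzed the algorithm in finite precision or tested it experimentally.

## References

Bonsall, F. F. (1984). Boundedness of Hankel matrices. *J. London Math. Soc.*, *29*, 289–300.

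Chen, X., & Hazan, E. (2021). Black-box control for linear dynamical systems. *COLT 34*.

Du, S., Krishnamurthy, A., Jiang, N., Agarwal, A., Dudík, M., & Langford, J. (2019). Provably efficient RL with rich observations via latent state decoding. *ICML 36*.

Hansen, F., Franklin, G., & Kosut, R. (1989). Closed-loop identification via the fractional representation: Experiment design. *American Control Conference*.

Hjalmarsson, H., Gevers, M., Gunnarsson, S., & Lequin, O. (1998). Iterative feedback tuning: Theory and applications. *IEEE Control Systems Magazine*, *18*(4), 26–41.

Kailath, T., Kung, S.-Y., & Morf, M. (1979). Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.*, *68*, 395–407.

Lale, S., Azizzadenesheli, K., Hassibi, B., & Anandkumar, A. (2020). Regret minimization in partially observable linear quadratic control. arXiv:2002.00082.

Lee, B. D., Tsiamis, A., Matni, N., Morari, M., & Lygeros, J. (2026). The fragility of learning LQG controllers. arXiv:2604.24442.

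Liu, Z. (2026). Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739.

Mania, H., Tu, S., & Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. *NeurIPS 32*.

Rudary, M., & Singh, S. (2006). Predictive linear-Gaussian models of controlled stochastic dynamical systems. *ICML 23*.

Rudary, M., & Singh, S. (2008). Predictive linear-Gaussian models of stochastic dynamical systems with vector-valued actions and observations. *ISAIM*.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT 26*.

Simchowitz, M., & Foster, D. (2020). Naive exploration is optimal for online LQR. *ICML 37*.

Simchowitz, M., Singh, K., & Hazan, E. (2020). Improper learning for non-stochastic control. *COLT 33*.

Tian, Y., Zhang, K., Tedrake, R., & Sra, S. (2026). Cost-driven representation learning for linear quadratic Gaussian control: Part II. arXiv:2603.07437.

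Tsiamis, A., Ziemann, I., Morari, M., Matni, N., & Pappas, G. J. (2022). Learning to control linear systems can be hard. arXiv:2205.14035.

Uehara, M., Sekhari, A., Lee, J. D., Kallus, N., & Sun, W. (2022). Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.

Wagenmaker, A., Simchowitz, M., & Jamieson, K. (2021). Task-optimal exploration in linear dynamical systems. *ICML 38*.

Youla, D. C., Jabr, H. A., & Bongiorno, J. J. (1976). Modern Wiener–Hopf design of optimal controllers, Part II. *IEEE Trans. Automatic Control*, *21*, 319–338.

Ziemann, I., & Sandberg, H. (2022). Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

## A. Appendices

### A.1. Proof of Lemma 3

(a) Apply Lemma 2 to the true system. On the subspace of trajectories consistent with its optimal policy, $z=T^*e$ with $\|T^*\|_F^2=J^*$. There $|\tau|_b\le2\|e\|$, so $\hat e=F^*e$ with $\|F^*-I\|\le2\varepsilon$. Under the model, this policy costs $\|T^*(F^*)^{-1}\|_F^2\le2J^*$. Hence $\hat J\le2J^*$ and $\|T\|\le2\sqrt b$.

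By (2),
$$|\tau|_b\le\|e\|+2\|\hat e\|+\|v\|/\sqrt b\le3\|e\|+2\varepsilon|\tau|_b+\|v\|/\sqrt b.$$
So $|\tau|_b\le6\|e\|+2\|v\|/\sqrt b$. Taking $v=0$ and then $e=0$ in Definition 1 gives the bounds on $F-I$ and $\Delta$. The policy $v=0$ then shows that $J^*\le\|TF\|_F^2\le2\hat J$. The remaining inequality follows from $\|v\|\le\|z\|+\|T\|\|\hat e\|$.

(b) Now $\|T\|_F=1$ and $\|Y\|\le\|\Delta\|\le3\varepsilon$. Since $[N'T]_+=0$, we get $\|\Gamma\|_F\le9\varepsilon$.

Put $\bar N=(I+Y)N$. The policy $v=-Q\hat e$ gives $v=-\bar Qe$, where $\bar Q=(I+Q\Delta)^{-1}QF$ is causal and $\|\bar Q-Q\|_F\le C\varepsilon\|Q\|_F$. Its cost is $f(\bar Q)$, where $f(X)=\|TF-\bar NX\|_F^2$.

Under the optimal policy, $v$ is also a causal linear function of $e$. So the minimum of $f$ over causal matrices is at most $J^*$. Since $\bar N'\bar N\succeq I/2$, completing the square gives
$$f(\bar Q)-J^*\le2\big\|[\bar N'TF-\bar N'\bar N\bar Q]_+\big\|_F^2.$$
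In Frobenius norm, $[\bar N'TF]_+=\Gamma+O(\varepsilon^2)$ and $[\bar N'\bar N\bar Q]_+=Q+O(\varepsilon\|Q\|_F)$. The result follows from $\|Q\|_F\le\|Q-\Gamma\|_F+9\varepsilon$. □

### A.2. Accuracy of the Fitted Models

**Lemma 6.** *If $r\ge Cd^2\iota$, then with probability at least $1-\delta/(2d)$ the errors $\tilde e$ returned by $\mathrm{Fit}(t,r,a)$ satisfy, on all trajectories,*
$$\|\tilde e-e\|\le Cd\sqrt\iota\,\big(\|e\|/\sqrt r+\|v\|/a\big).$$

*Proof.* As in (3), $x=F^\circ e+\Delta^\circ v$, with $F^\circ$ lower triangular with positive diagonal and $\Delta^\circ$ causal. Let $\Sigma$ be the sample average of $ee'$ in step 1, and let $Z$ be its Cholesky factor. Then
$$\tilde F=F^\circ Z,\qquad \tilde\Delta=\Delta^\circ+F^\circ\Xi/a,$$
where each entry of $\Xi$ is zero or $\mathcal N(0,1/2)$. Because $\tilde F^{-1}\Delta^\circ$ is causal, both unknown matrices cancel:
$$\tilde e=Z^{-1}e-[Z^{-1}\Xi]_+v/a.$$

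Gaussian and Bernstein tail bounds show that, with the stated probability, all entries of $\Xi$ are at most $C\sqrt\iota$ in size and all entries of $\Sigma-I$ are at most $C\sqrt{\iota/r}$. In particular $\|\Sigma-I\|_F\le1/2$.

Along the segment from $I$ to $\Sigma$, the matrix $Z^{-1}\dot Z$ is the lower triangle of $Z^{-1}(\Sigma-I)(Z')^{-1}$ with its diagonal halved. Integrating gives $\|Z-I\|_F\le3\|\Sigma-I\|_F$. Together with $\|Z^{-1}\|\le\sqrt2$, this proves the lemma. □

**The Warm-up** We show by induction that the model of the first $t$ steps is $(1/100,b)$-accurate. This is trivial for $t=0$. The optimal cost of $t-1$ steps is at most $b$, so Lemma 3(a) applies to the preceding model. It gives $\|e\|+\|v\|/\sqrt b\le5|\tau|_b$ on trajectories of length $t$. Lemma 6 completes the induction once the constant in $r$ is large enough.

Lemma 3(a) also bounds the cost of the first $t-1$ steps of a trial by $Cb(\|e\|^2+r)$. Except with probability $\delta/4$, every trial has $\|e\|^2\le Cd\iota$. With a suitable constant in the limit, no trial is then halted before $y_t$ is seen. There are at most $H(r+2Hl)\le Cd^3\iota$ trials.

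**The Refit** Suppose $J^*>0$. Since $b\ge J^*$, the warm-up model is also $(1/100,J^*)$-accurate. By Lemmas 3(a) and 6, the refitted model is $(\varepsilon,J^*)$-accurate with

$$\varepsilon=Cd^{3/2}\sqrt\iota\,K^{-1/4}. \tag{8}$$

The Cholesky estimate in Lemma 6 also gives $\|\hat F-F\|\le K^{-1/4}$. That lemma is used $H+2\le d$ times, so the events of this section fail with total probability at most $3\delta/4$.

### A.3. Two Lemmas on Delays

The first lemma replaces a vector-valued signal by a scalar filter with at least its power spectrum.

**Lemma 7.** *Let $P$ project onto an $S$-invariant subspace, and let $PM=0$. Let $w$ be a real polynomial with no zeros in the closed unit disc and with $\varphi_M\le2|w|^2$ on the circle. Then $\Theta=(w(S)')^{-1}M$ satisfies $P\Theta=0$, and for all $x$,*
$$\sum_{k\ge0}\|\Theta'S^kx\|^2\le2\|P^\perp x\|^2.$$

*Proof.* The inverse of $w(S)$ is a polynomial in $S$. Hence $\Theta'S^kP=0$ for all $k\ge0$, and it suffices to prove the bound with $\|x\|$ on the right.

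Put $\chi(\lambda)=\sum_tM(t)'\lambda^{H-t}$ and $x(\lambda)=\sum_tx_t\lambda^{t-1}$. The delay $S$ is multiplication by $\lambda$ modulo $\lambda^H$. So $\Theta'S^kx$ is the coefficient of $\lambda^{H-1-k}$ in $\chi x/w$. On the circle $\|\chi/w\|^2\le2$, and Parseval's identity gives the bound. □

The second lemma bounds the influence of a single filter on a Gramian. Its proof passes from resolvents to general filters, in the spirit of Bonsall's (1984) test for Hankel operators.

**Lemma 8.** *Let $A$ be a nilpotent matrix with $\|A\|\le1$ and $\operatorname{rank}(I-AA')\le p$. Let $W\succ0$ have condition number $\kappa$, and suppose $W-AWA'\succeq U\succeq0$. Then every real polynomial $w$ of degree less than $H$ satisfies*
$$\operatorname{tr}\big(W^{-1}w(A)Uw(A)'\big)\le8p(1+\log\kappa)(1+\log_2H)\|w\|^2.$$

*Proof.* Put $\tilde A=W^{-1/2}AW^{1/2}$ and $\tilde D=I-\tilde A\tilde A'$. Then $\tilde D\succeq W^{-1/2}UW^{-1/2}$. So $\tilde A$ is a contraction, and the trace is at most
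$$\mu(w):=\|w(\tilde A)\tilde D^{1/2}\|_F^2.$$

For $0<|\lambda|<1$, let $\psi(A)=(I-\bar\lambda A)^{-1}(A-\lambda I)$. This matrix is invertible, and expanding gives
$$I-\psi(A)\psi(A)^*=(1-|\lambda|^2)(I-\bar\lambda A)^{-1}(I-AA')(I-\lambda A')^{-1}.$$
The same identity holds for $\tilde A$. Thus $\psi(A)$ and $\psi(\tilde A)$ are contractions, and at most $p$ singular values of $\psi(A)$ differ from one.

The two matrices are similar through $W^{1/2}$. They have equal determinants, and their ordered singular values differ by factors of at most $\sqrt\kappa$. The $p$ smallest singular values of $\psi(\tilde A)$ therefore have product at most $\kappa^{p/2}|\det\psi(A)|$. The others have product at least $\kappa^{-p/2}$. We use $1-\sigma^2\le1$ for the former and $1-\sigma^2\le-\log\sigma^2$ for the latter. Taking the trace of the identity for $\tilde A$ gives

$$(1-|\lambda|^2)\,\|(I-\bar\lambda\tilde A)^{-1}\tilde D^{1/2}\|_F^2\le\beta:=p(1+\log\kappa). \tag{9}$$

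If the dimension is less than $p$, (9) is immediate.

Now let $f$ have degree less than $R$, and set $\rho^2=1-1/(2R)$, so that $\rho^{2R}\ge1/2$. For $k\ge0$, the coefficient of $e^{-ik\alpha}$ in
$$f(e^{i\alpha}/\rho)\,(I-\rho e^{-i\alpha}\tilde A)^{-1}\tilde D^{1/2}$$
is $\rho^k\tilde A^kf(\tilde A)\tilde D^{1/2}$. Bessel's inequality and (9) give
$$\sum_{k\ge0}\rho^{2k}\mu(\lambda^kf)\le2R\beta\cdot2\|f\|^2.$$
Since $\tilde A$ is a contraction, $\mu(\lambda^kf)$ is nonincreasing in $k$. Keeping the first $R$ terms yields $\mu(\lambda^{R-1}f)\le8\beta\|f\|^2$.

Finally, split the coefficients of $w$ as $w=\sum_R\lambda^{R-1}f_R$, where $R=1,2,4,\dots$ and $\deg f_R<R$. There are at most $1+\log_2H$ terms. Since $\sqrt\mu$ is a seminorm, the Cauchy–Schwarz inequality finishes the proof. □

### A.4. Proof of Theorem 4

We first treat the case in which the nested subspaces $\mathcal B_s$ are exactly invariant. In this case we use only that $P_sT_s=0$, that $w_s$ has no zeros in the closed disc, that $\varphi_{T_s}\le2|w_s|^2$, and that $\sum_s\|w_s\|^2\le2$.

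Fix $s$, drop the subscript, and let $A$ be the restriction of $S$ to $\mathcal B$. On $\mathcal B$ we have $D=I-AA'$ and $U=w(A)Dw(A)'$. The matrix $I-AA'$ has the same rank as $I-A'A$, which is a compression of $I-S'S$. Also $A^H=0$. Therefore

$$\operatorname{rank}D\le p,\qquad \sum_{k=0}^{H-1}S^kD(S')^k=P. \tag{10}$$

Let $\nu(X)=\max_s\|\mathcal C_s(X)\|_F$, so that $\nu(X)^2\le\mathcal I(X)/\Lambda$. Invariance gives $S^kP=PS^kP$ and $P^\perp S^k=P^\perp S^kP^\perp$. Telescoping $S^kX-XS^k$ then shows, for $\deg f<H$, that

$$\|P^\perp(f(S)X-Xf(S))P\|_F\le H^{3/2}\|f\|\,\nu(X). \tag{11}$$

Each error term below has the form $q^C\nu(X)^2$, with $C$ independent of $\Lambda$. We choose $C_0$ so large that every such term is at most $q^{-2}\mathcal I(X)$.

**Part (a)** Write $D=\sum_{i\le p}d_id_i'$. By (10), the matrix with columns $d_i,Sd_i,\dots,S^{H-1}d_i$ is a contraction. So $\|w(S)d_i\|\le\|w\|$, and $\sum_s\operatorname{tr}U_s\le2p$.

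**Part (b)** Apply Lemma 7 with $M=T_s$, and note that $\|\Theta\|^2\le2$. By (10),
$$\|PX'T_s\|_F^2=\sum_k\|\Theta'w(S)XS^kD^{1/2}\|_F^2.$$
Use (11) to move $w(S)$ to the right of $X$, and again to move $S^k$ to its left. The sum is then at most
$$2\sum_k\|\Theta'S^kXw(S)D^{1/2}\|_F^2+q^C\nu(X)^2\le4\|P^\perp XU^{1/2}\|_F^2+q^C\nu(X)^2.$$
Summing over $s$ gives (b).

**Part (c) at a Single Time** Fix $t$, and now write $P=P_t$ and $U=\sum_{s\ge t}U_s$. Let $A$ be the restriction of $S$ to $\mathcal B_t$. The matrix $U$ is supported on $\mathcal B_t$ and has trace at most $2p$. We claim that

$$\sum_j\eta'X_jUX_j'\eta\le Cp\log^2q\;\|\eta\|^2\qquad\text{whenever }P\eta=0. \tag{12}$$

Assume $\|\eta\|=1$. Let $w$ be the Fejér–Riesz factor of $\varphi_\eta+1$, so that $\|w\|^2=2$. Let $\theta=(w(S)')^{-1}\eta$ as in Lemma 7, and put $\zeta(X)=PX'\theta$. On $\mathcal B_t$ define
$$W=q^{-2}I+\sum_{k=0}^{H-1}A^kU(A')^k.$$
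Then $W-AWA'\succeq U$, and $W$ has condition number at most $1+2q^3$.

By (11), $f(A)'\zeta(X)$ is within $2H^{3/2}\|f\|\nu(X)$ of $PX'f(S)'\theta$. Taking $f=w$ gives

$$\eta'XUX'\eta\le2\,\zeta'w(A)Uw(A)'\zeta+q^C\nu(X)^2. \tag{13}$$

Taking $f=\lambda^k$ and applying Lemma 7 gives
$$\zeta'W\zeta\le2q^{-2}\|X\|_F^2+4\|P^\perp XU^{1/2}\|_F^2+q^C\nu(X)^2\le5\,\mathcal I(X).$$
The last step uses $P_t^\perp\preceq P_s^\perp$ for $s\ge t$.

Let $Z$ have columns $\zeta(X_j)$. The last inequality says that $Z'WZ\preceq5I$, so $ZZ'\preceq5W^{-1}$. Summing (13) over the basis bounds the left side of (12) by
$$10\operatorname{tr}\big(W^{-1}w(A)Uw(A)'\big)+1.$$
Lemma 8 now proves (12).

**Part (c) at All Times** Put $P_{-1}^\perp=0$. For a dyadic interval $E\subseteq\{0,\dots,H-1\}$, define
$$\eta_E=\sum_{i\in E}(P_i^\perp-P_{i-1}^\perp)\eta.$$
Then $P_{\max E}\,\eta_E=0$. With $\ell=1+\log_2H$, we also have $\sum_E\|\eta_E\|^2\le\ell$. Each $P_s^\perp\eta$ is a sum of at most $\ell$ of these vectors, all with $\max E\le s$. Hence
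$$\sum_s\|\eta'P_s^\perp XU_s^{1/2}\|^2\le\ell\sum_E\eta_E'X\Big(\sum_{s\ge\max E}U_s\Big)X'\eta_E.$$
Summing over the basis and applying (12) gives (c).

**Approximate Invariance** In general, replace $P_s$ by $P_s^*$ and $T_s$ by $T_s^*=(I-P_s^*)T_s$, keeping the same $w_s$. For $C_1\ge1$,
$$\varphi_{T_s^*}\le2\varphi_{T_s}+2Hq^{-2C_1}\le2|w_s|^2,$$
so the exact case applies to the starred quantities.

The form $\mathcal I$ and the forms in (b) and (c) depend on $U_s^{1/2}$ only through $U_s$. Their coefficients are therefore polynomials of bounded degree in the entries of the $P_s$ and $T_s$. Each form differs from its starred version by at most $q^{C+C_0-C_1}\|X\|_F^2$. For large $C_1$ this is at most $\mathcal I^*(X)/(2q^2)$. In particular $\mathcal I\ge\mathcal I^*/2$, and (b) follows.

The sum in (c) is the trace of a nonnegative form relative to $\mathcal I$. It is at most twice the trace relative to $\mathcal I^*$, and hence at most twice the starred sum plus one. Finally, $\sum_s\operatorname{tr}U_s$ changes by at most one, which gives (a). □

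### A.5. Proof of Theorem 1

We work on the events of Appendix A.2. By Lemma 3(a), the policy of the warm-up model costs at most $4J^*$. This settles the case $\hat J_0=0$, which is equivalent to $J^*=0$, and the case of small $K$. Otherwise, by (8), we may assume that $\varepsilon$ is below any fixed inverse polynomial in $d$. Every episode has nonnegative regret, so running out of episodes during exploration only lowers the total.

**Cost of Exploration** In the refitting call to Fit, an episode costs at most $C(J^*+\|v\|^2)$. That call therefore costs at most $C(\sqrt K+Hl)J^*$.

Now scale costs so that $\hat J=1$, and hence $1/2\le J^*\le2$. By Lemma 3(b) with $Q=0$, each episode with $v=0$ has regret at most $C\varepsilon^2$. By (8), estimating $\hat F$ contributes $\mathrm{poly}(d,\iota)$.

In a probe of $x$, the cross terms of the two episodes cancel. Their combined regret is at most $C\varepsilon^2+4a^2\|x\|^2$. Let $P_s^*$ project onto $(I+Y)\mathcal B_s$. Then $\|P_s^*-P_s\|\le C\varepsilon$, so Theorem 4 applies by (4). By its part (a), all probes together contribute at most $Cpa^2+\mathrm{poly}(d)$.

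**Linearization** Let $x\in\mathcal B_s$ be a unit vector. By (4), $S(I+Y)x=(I+Y)\bar x$ for some $\bar x\in\mathcal B_s$. Since $\|Y\|\le3\varepsilon$, we have $\bar x=Sx+O(\varepsilon)$. Applying $P_s^\perp$ gives
$$P_s^\perp Sx+P_s^\perp SYx=P_s^\perp Y\bar x=P_s^\perp YSx+O(\varepsilon^2).$$
Thus

$$\|\mathcal C_s(Y)-P_s^\perp SP_s\|\le C\varepsilon^2. \tag{14}$$

**Estimation Error** Given the refitted model, the vectors $\xi$ in (5) are independent centered Gaussians. Their common covariance $V$ has $\operatorname{tr}V\le\|TF\|_F^2/2\le1$.

Write (7) as $\|\mathcal AX-o\|^2$, so that $\mathcal I(X)=\|\mathcal AX\|^2$. Split $o-\mathcal AY=r_1+r_2+r_3$ according to the three terms of (7). If $\Pi$ projects onto the range of $\mathcal A$, then
$$\mathcal I(\hat Y-Y)=\|\Pi(r_1+r_2+r_3)\|^2.$$
The vectors $\mathcal AX_j$ form an orthonormal basis of that range. Applying Theorem 4(c) to each eigenvector of $V$ gives
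$$\mathrm E\|\Pi r_1\|^2=a^{-2}\sum_j\sum_s\|V^{1/2}P_s^\perp X_jU_s^{1/2}\|_F^2\le Cp\log^4q/a^2.$$
Next, $\mathrm E\|\tilde Y-Y\|_F^2\le(Hl)^2/a^2$, so $\mathrm E\|r_2\|^2\le a^{-2}$. By (8) and (14), $\|r_3\|^2\le\mathrm{poly}(d,\iota)/K$.

With probability at least $1-\delta/4$, the squared norm of a centered Gaussian vector is at most $C\log(2/\delta)$ times its expectation. Applying this to $\Pi(r_1+r_2)$ gives
$$\mathcal I(\hat Y-Y)\le\frac{Cp\log^4q\,\log(2/\delta)}{a^2}+\frac{\mathrm{poly}(d,\iota)}K.$$

**The Final Policy** For every $X$ we have $\|[N'X'T]_+\|_F^2=\sum_s\|P_sX'T_s\|_F^2$. Projection onto the unit ball does not increase the distance to $\Gamma$. So Theorem 4(b) gives
$$\|Q-\Gamma\|_F^2\le2K^{-1/2}+C\,\mathcal I(\hat Y-Y).$$
By Lemma 3(b), the total regret is at most
$$C\sqrt K+Cpa^2+\frac{CKp\log^4q\,\log(2/\delta)}{a^2}+\mathrm{poly}(d,\iota).$$
Substituting $a^2$ and undoing the scaling gives the bound with $p\log^2(Hp)$.

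The variant with $\hat Y=\tilde Y$ does not use (4), so it permits time-varying weights. Its probes cost $Ca^2+\mathrm{poly}(d)$. With probability at least $1-\delta/4$,
$$\|Q-\Gamma\|_F^2\le2K^{-1/2}+C(Hl)^2\log(2/\delta)/a^2.$$
This gives the bound with $Hl$.

In both variants the total failure probability is at most $\delta$. Every computation is a matrix product, a factorization, or a linear least-squares problem of size polynomial in $d$. □

### A.6. Proof of Theorem 5

We construct three families of systems, each indexed by $g\in\{\pm\gamma\}^M$ for some $M\le Hl$, with $\gamma^2=1/(25\sqrt K)$. Note that $\|g\|\le1$.

All entries of $y^0$ are independent. In the first observation channel, the last entry is $\mathcal N(1,1)$. The earlier entries of that channel have mean zero and, unless stated otherwise, variance $1/H$. Entries in other channels have mean zero and variance $1/(Hm)$.

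In each family, a fixed rescaling of the action coordinates splits into $x\in\mathbb R^M$ and a remainder $x^\circ$. The expected cost is a constant plus
$$\mathrm E\big[\|x\|^2+\|x^\circ\|^2+(1+g'x)^2\big],$$
and $J^*\le4$. With $x^*=-g/(1+\|g\|^2)$, it follows that

$$J(\pi)-J^*\ge\mathrm E\big[\|x-x^*\|^2+\|x^\circ\|^2\big]. \tag{15}$$

Let $g^j$ be $g$ with its $j$th sign flipped. Define the *information* in a run as the sum, over $j$ and over observed steps, of the conditional KL divergences from $g$ to $g^j$. We check two bounds for each family:

- An episode has information at most $4\gamma^2(\|x\|^2+\|x^\circ\|^2)$.
- A trial with limit $\beta$ has expected information at most $12\gamma^2H(\beta+1)$.

**Many Actions** Let the first row of $L_{H-1}$ be $g'$, and let all other effects be zero. Here $M=l$ and $x=u_1$. The information is $2\gamma^2\|x\|^2$ if step $H$ is reached, and zero otherwise. A trial that reaches step $H$ has $\|x\|^2\le\beta$, so both bounds hold. This family suffices when $m\le l$ or $H=2$.

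**Many Observations** Otherwise put $r=\min\{\lfloor(m-1)/l\rfloor,\lfloor(H-1)/2\rfloor\}$ and $M=lr$. Then $M\ge\min\{l+m,Hl\}/4$. For $1\le k\le r$ and $1\le t\le H$, define
$$a_k^2=(4H)^{r-k},\qquad \rho_t=1+\sum_{k:\,2k\ge t}a_k^2.$$
For each $k$, a separate block of $l$ channels, not including the first channel, receives the action with gain $a_k$ at lag $H-2k$. These channels and the action cost together contribute $\sum_t\rho_t\|u_t\|^2$ to the expected cost, apart from a constant.

Split $g$ into blocks $g_k\in\mathbb R^l$. The first channel receives the action with gain $\sqrt{\rho_{2k-1}}\,g_k'$ at lag $H-2k+1$. Thus $x$ consists of the blocks $\sqrt{\rho_{2k-1}}\,u_{2k-1}$, and $x^\circ$ consists of the other vectors $\sqrt{\rho_t}\,u_t$.

Step $H$ has information $2\gamma^2\|x\|^2$. At earlier steps, $u_t$ contributes
$$2\gamma^2H\|u_t\|^2\sum_{k>\lceil t/2\rceil}\rho_{2k-1}\le2\gamma^2\rho_t\|u_t\|^2,$$
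because $\rho_{2k-1}\le3a_k^2$ and $3/(4H-1)\le1/H$. This proves the episode bound.

In a trial, each term $2\gamma^2H\rho_{2k-1}\|u_t\|^2$, or its smaller counterpart at step $H$, arises one step after the signal $a_ku_t$ enters a penalized channel. Before the last observed step, these signals have total energy at most $2\beta$ plus twice the noise energy of those channels. That noise energy has mean at most one, which proves the trial bound.

**Terminal Cost** Take $m=1$, let every $L_j$ be a block of $g'$, and give $y_t^0$ variance $H$ for $t<H$. Then $M=(H-1)l$ and $x=(u_{H-1},\dots,u_1)$. The information is at most $4\gamma^2$ times the energy of the actions taken before the last observed step. Both bounds follow.

**Testing the Signs** Put $R=KM\gamma^2/40=M\sqrt K/1000$. For each $g$, stop the learner just before the episode that would take its regret under $g$ above $R$. This is a stopping time, because each policy is chosen before its episode. Let $E_g$ be the event that the learner is never stopped.

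By (15), the expected sum of $\|x\|^2+\|x^\circ\|^2$ over the stopped run is at most $2R+2KM\gamma^2$. By the chain rule, the KL divergences of the stopped data from $g$ to $g^j$ sum over $j$ to at most
$$4\gamma^2(2R+2KM\gamma^2)+12\gamma^2HB(4B+1)\le0.02\,M.$$
By Pinsker's inequality, the corresponding total variation distances average at most $0.1$.

Guess that the $j$th coordinate of $g$ has the sign opposite to the average of $x_j$ over the $K$ episodes, breaking ties by a fixed rule. A wrong guess contributes at least $K\gamma^2/4$ to the sum of $\|x-x^*\|^2$ over the episodes. By (15), the probability of $E_g$ together with a wrong guess, averaged over $j$, is at most $4R/(KM\gamma^2)=0.1$.

Let $\alpha$ be the probability of $E_g$ together with a correct guess, averaged over $g$ and $j$. This event depends only on the stopped data, and under $g^j$ it implies a wrong guess. The average error probability is therefore at least $\alpha-0.1$. It is also at most $1-\alpha$, so $\alpha\le0.55$.

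The average probability of $E_g$ is thus at most $0.65$. For some $g$, the regret exceeds $R\ge M\sqrt K\,J^*/4000$ with probability at least $1/3$. □
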